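# Causal Realization of Structural Rehearsal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural rehearsal models (SRMs) describe mutually influenced variables with bi-directional cliques, and allow every set of altered variables to bring its own, unrelated parameters. In this paper, we ask which of these models can arise from an ordinary causal process whose time index has been dropped. We show that all of them can. Every clique with Gaussian noise, or with positive probabilities on finite domains, is *exactly* the equilibrium, under all alterations, of one causal process with two lags, independent noise and no hidden variables. One lag is not enough, even with confounding. For linear processes we give a complete characterization: the means must be generated by a single matrix with positive principal minors, while the exponentially many covariance matrices are unconstrained. This freedom is costly for avoiding undesired future. We construct sparse linear processes in which eleven consecutive passive observations reveal the optimal alteration, whereas any learner that sees one record per round needs exponentially many rounds.

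## 1 Introduction

Machine learning models are increasingly expected to support decisions as well as predictions. When a model warns of a bad outcome, one wants to know which variables to alter so that the outcome does not happen. Zhou [1] argued that such decisions should rest on a relation between correlation and causation, now called *influence*. Qin, Wang and Zhou [2] formalized the task as the avoiding undesired future (AUF) problem and modeled influence with the structural rehearsal model (SRM).

The distinctive element of an SRM is the bi-directional clique. For example, let P and Q be the prices in two competing stores. Fixing P moves Q, and fixing Q moves P. An SRM specifies one distribution for the unaltered prices, one for Q when P is fixed, and one for P when Q is fixed, and it requires no relation among the three. A clique of $n$ variables thus carries $2^n-1$ separate sets of parameters.

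Qin et al. [2, Appendix A] mention in passing an alternative description: add a fine time index, so that today's P causes tomorrow's Q and vice versa. This gives an acyclic causal model [3] with just one mechanism per variable, and that mechanism stays the same whichever other variables are altered. One would expect $n$ fixed mechanisms to tie the $2^n-1$ distributions together. The question is: *which SRMs are time-indexed causal processes observed in equilibrium?*

The answer matters for two reasons: (a) it tells whether influence can express anything that causation cannot; (b) it tells which parameters may be shared across alterations, an economy suggested in [2, Section 4.4]. Our contributions are as follows:

1. **Universality of Two Lags:** Every Gaussian clique, and every positive clique on finite domains, is realized exactly by a two-lag process on the same variables with independent noise. Two is the smallest possible number of lags.
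2. **Characterization of the Linear Case:** We determine exactly which linear cliques are realized by linear processes. Single alterations fix the means of all joint alterations, but the covariances obey no constraint.
3. **Cost of Dropping the Time Index:** We prove an exponential lower bound for AUF on SRMs generated by sparse linear processes that are easy to learn from a short trajectory.

## 2 Structural Rehearsal Models

An SRM generates its maximal bi-directional cliques one after another in a topological order. When a clique is generated, its parents already have a value $\mathbf x$. We therefore study one clique $\mathbf V=(V_1,\dots,V_n)$, $n\ge2$, with $\mathbf x$ held fixed. The results apply to a full rehearsal graph clique by clique.

Throughout, $A\subset[n]$ is the set of altered variables and $R=[n]\setminus A$ is the set of *free* variables. The operation $Rh(\mathbf V_A=\mathbf a)$ makes $\mathbf V_A$ parents of the remaining clique $\mathbf V_R$, which receives a new structural equation.

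**Definition 1** (Clique model). A *clique model* $\mathcal M$ assigns a distribution $p_R(\cdot\mid\mathbf x,\mathbf a)$ of $\mathbf V_R$ to every nonempty $R\subseteq[n]$ and all $\mathbf x,\mathbf a$.

1. $\mathcal M$ is *Gaussian* if $p_R(\cdot\mid \mathbf x,\mathbf a)=\mathcal N(f_R(\mathbf x,\mathbf a),\Sigma_R)$ with $f_R$ measurable and $\Sigma_R\succ0$.
2. $\mathcal M$ is *linear* if it is Gaussian and every $f_R$ is affine.
3. $\mathcal M$ is *finite* if all variables, including the parents, have finite domains of size at least two and every $p_R$ is strictly positive.

The first two classes are the models of [2], with nondegenerate noise and with intercepts allowed. The third is their discrete counterpart.

## 3 The Realization Problem

We use $s$ for the fine time within one decision round.

**Definition 2** (Causal process). A *causal process with $L$ lags* consists of measurable equations

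$$V_j(s):=g_j\big(\mathbf x,\mathbf V(s-1),\dots,\mathbf V(s-L),U_j(s)\big),\qquad j\in[n],\ s\ge1,$$

where the noise vectors $\mathbf U(s)$ are i.i.d. over $s$. It is *unconfounded* if the coordinates of $\mathbf U(s)$ are independent. It is *linear* if

$$\mathbf V(s):=\sum_{l=1}^L B_l\mathbf V(s-l)+\mathbf b(\mathbf x)+\mathbf U(s),\qquad \mathbf U(s)\sim\mathcal N(0,\Lambda),\tag{1}$$

with $\mathbf b$ affine.

An alteration acts as a sustained intervention. For $j\in A$, the equation becomes $V_j(s):=a_j$ for all $s\ge1$. The other equations are unchanged and are not told what $A$ is.

**Definition 3** (Realization). A causal process *realizes* $\mathcal M$ if, for all $R\neq\emptyset$, $\mathbf x$, $\mathbf a$ and every initial history, the distribution of $\mathbf V_R(s)$ in the altered process converges in total variation to $p_R(\cdot\mid\mathbf x,\mathbf a)$.

The classical example is the Gibbs sampler, for which altering variables amounts to conditioning on them [4]. In that case the unaltered distribution determines all the others.

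## 4 Causal Realization

In this section, we solve the realization problem for general and for linear processes, and then derive a consequence for AUF. Proofs are given in Appendix B.

### 4.1 General Processes

**Theorem 4.** *Every finite or Gaussian clique model is realized by an unconfounded causal process with two lags. In the finite case, each variable takes each value with positive probability after every history.*

Thus being the equilibrium of a causal process imposes no equality or inequality on the distributions under different alterations. This holds even for binary variables without any confounding.

The idea is that two lags show which variables have just moved, and a variable that moves is free. For continuous variables this reveals $R$ at once. For finite ones it does not, since free variables often stay put, and there is no spare state in which to store a guess. Our process alternates long rests with short active phases. An active phase is much more likely to end just after all free variables have moved, and it then stops at a suitably weighted point. A fixed-point argument removes the remaining error.

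The second lag cannot be dropped.

**Theorem 5.** *Let $\mathcal M$ be a finite or Gaussian model on two real-valued variables $\mathrm P,\mathrm Q$ without parents. Let $\pi(\cdot\mid q)$ be the conditional distribution of $\mathrm P$ given $\mathrm Q=q$ when nothing is altered, and let $p(\cdot\mid q)$ be its distribution under $Rh(\mathrm Q=q)$. Suppose that*

$$\frac{d\pi(\cdot\mid q)}{dp(\cdot\mid q)}(u)=e^{\lambda(q)u+c(q)}\quad\text{with }\lambda(q)>0\text{ for all }q.\tag{2}$$

*Then no one-lag process, confounded or not, realizes $\mathcal M$.*

For example, let the two prices be standard normal with correlation $\rho$. Suppose that the first store undercuts by $\delta$ when its rival's price is frozen, so that $p(\cdot\mid q)=\mathcal N(\rho q-\delta,1-\rho^2)$. Then Eq. (2) holds for every $\delta>0$. For binary variables, Eq. (2) says that $\pi(1\mid q)>p(1\mid q)$ for both values of $q$, which is an open condition. These examples extend to any $n\ge2$ by keeping the other $n-2$ variables altered.

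### 4.2 Linear Processes

The learning methods of [2] concern linear models, so we next require the process to be linear as well.

For a linear model, let $\boldsymbol\mu=f_{[n]}(\mathbf x)$ be the unaltered mean. Define the *effect matrix* $E$ by setting $E_{ii}=1$ and letting $E_{ji}$ be the coefficient of $a$ in the mean of $V_j$ under $Rh(V_i=a)$. A real square matrix is a *P-matrix* if all its principal minors are positive.

We also consider linear processes with finitely many additional *hidden variables*, which are never altered. For these we require that, under every alteration including $A=[n]$, the whole state converges in distribution to a limit independent of the initial history.

**Theorem 6.** *For a linear clique model $\mathcal M$, the following are equivalent:*

*(a) $\mathcal M$ is realized by an unconfounded linear process without hidden variables.*

*(b) $\mathcal M$ is realized by a linear process, possibly confounded and with hidden variables.*

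*(c) $E$ is a P-matrix, and for all $\emptyset\ne A\subsetneq[n]$,*

$$f_R(\mathbf x,\mathbf a)=\boldsymbol\mu_R+E_{RA}E_{AA}^{-1}(\mathbf a-\boldsymbol\mu_A).\tag{3}$$

The main content of Thm. 6 is that (c) does not mention the covariances. Any $2^n-1$ positive definite matrices $\Sigma_R$ occur together, alongside any admissible means, in one autoregression that is stable under every alteration. The proof assigns to each $R$ frequencies at which the system resonates only when the free set is exactly $R$.

Using this freedom in full requires long memory.

**Proposition 7.** *Let $n\ge3$. The families $(\Sigma_R)_R$ realized by linear processes with fewer than $2^{n-3}$ lags and no hidden variables form a set of Lebesgue measure zero.*

### 4.3 The Cost of Dropping the Time Index

In each AUF round, the learner chooses an alteration, observes one fresh record of all variables, and succeeds if the outcome $Y$ lies in the desired set $\mathcal S$. Success depends on variances as well as means, so Thm. 6 allows a single good alteration set to hide among exponentially many bad ones. Prop. 7 might suggest that this takes a very complex process. It does not.

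**Theorem 8.** *Let $1\le k\le m$ and $\eta\in(0,1)$. There are an interval $\mathcal S$ and a family of linear SRMs, indexed by the $k$-subsets $A^*$ of $m$ actionable variables, with the following properties.*

1. *Each SRM consists of a clique of $3m+2$ variables followed by a scalar outcome $Y$. The clique is realized by an unconfounded linear process with ten lags. Each of its equations has at most three nonzero coefficients, all equal to $\pm1$.*
2. *Altering exactly $A^*$ succeeds with probability at least $1-\eta$. Altering any other set of actionable variables succeeds with probability at most $\eta$.*
3. *Consider any learner that knows the family and has any number of independent observational records. For some $A^*$, its expected fraction of successes in $T$ rounds is at most $\eta+T/\binom mk$.*
4. *A learner that knows the family can identify $A^*$, with probability at least $1-\eta$, from eleven consecutive states of the unaltered process in equilibrium.*

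For $k=\lfloor m/2\rfloor$ and $\eta\le 1/4$, reaching a success rate of $1/2$ takes $\Omega(2^m/\sqrt m)$ rounds. Unlike the NP-hardness result in [2, Thm. 6], this obstacle is statistical, and no amount of computation removes it.

### 4.4 Discussion

Thm. 6 identifies the parameter sharing that linear dynamics justify. The $n(n-1)2^{n-2}$ coefficients of altered variables reduce to the $n(n-1)$ off-diagonal entries of $E$. No rule that ties the covariances together, such as marginalization or conditioning, follows from linear dynamics alone. Thm. 8 adds that records with finer time resolution can be worth exponentially many experiments.

The results have limits. The finite construction in Thm. 4 may converge slowly. The Gaussian one tests whether two values are equal, so its mechanisms are discontinuous, and we do not know whether continuous ones suffice. We also give no upper bound on the number of lags in Thm. 6.

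Positivity cannot simply be removed from Thm. 4. Suppose that two binary variables equal $(0,0)$ surely when unaltered. In any realization with finitely many lags, the all-zero history is then absorbing, so $Rh(\mathrm Q=0)$ cannot force $\mathrm P=1$.

## 5 Related Work

Rehearsal learning has been extended to order-based [5] and non-parametric [6] settings. These studies take the influence structure as the object to be learned and do not ask which dynamics can produce it.

Many efforts connect dynamics with static causal models. Lauritzen and Richardson [4] interpreted chain components as equilibria of feedback processes, and our clique-by-clique notion of realization follows theirs. Teh et al. [7] treat equilibrium systems with confounding and note that interventional distributions depend on the dynamics. Linear cyclic causal models have been derived from time averages [8], from dynamics with time-constant noise [9, 10], and from normalized long-run sums of a stable autoregression [11].

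The closest work is that of Janzing et al. [12], who showed by example that snapshots of an autoregression need not follow the structural model one would expect. Blom et al. [13] exhibited other equilibria that structural causal models cannot fully describe. All these studies start from a process and examine its equilibria. We start from an arbitrary family of interventional distributions and decide whether a process exists. To our knowledge, the two-lag theorem and the freedom of the covariances are new.

Several ingredients are classical. Eq. (3) is the intervention formula of a linear cyclic model [9]. The link between principal minors and stability with some variables held fixed appears in economics [14], matrix stabilization [15] and control [16], and we claim no novelty for the condition on the means alone. Our resting and active phases resemble the moods in trial-and-error learning [17]. Matching moments by a rational spectrum through a topological argument is an idea of Georgiou [18]. Thm. 8 is a linear Gaussian version of the combination lock familiar from reinforcement learning.

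## 6 Conclusion

We asked whether the influence relation in a bi-directional clique can always be explained by time-indexed causation. For Gaussian models and positive finite models it can, and two lags are necessary and sufficient. Linear dynamics constrain the means through one P-matrix and leave the covariances free. As a result, good alterations can be exponentially hard to find from per-round records even when the underlying process is simple.

## A Auxiliary Results

Let $\mathbb D$ be the closed unit disc and $D$ the lag operator, $(DV)(s)=V(s-1)$. Besides Brouwer's fixed-point theorem, we use three standard facts.

- **Fejér's theorem.** The Fejér means of a continuous even $2\pi$-periodic function are even trigonometric polynomials lying between its minimum and maximum. They converge to it uniformly, and the convergence is uniform over any bounded equicontinuous family.
- **Fejér–Riesz theorem.** A strictly positive even trigonometric polynomial equals $|\alpha(e^{i\omega})|^2/\sigma^2$, where $\sigma>0$ and $\alpha$ is a real polynomial with $\alpha(0)=1$ and no zero in $\mathbb D$.
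- **Stable autoregressions.** Let $\Pi$ be a real matrix polynomial with $\Pi(0)=I$ and $\det\Pi\neq0$ on $\mathbb D$. From every initial history, the solution of $\Pi(D)\mathbf V=\mathbf c+\mathbf U$ with i.i.d. noise $\mathcal N(0,\Lambda)$ converges to the Gaussian with mean $\Pi(1)^{-1}\mathbf c$ and covariance
$$\frac1{2\pi}\int_{-\pi}^{\pi}\Pi(e^{i\omega})^{-1}\Lambda\,\big(\Pi(e^{i\omega})^{-1}\big)^*\,d\omega.\tag{4}$$
If $\Lambda\succ0$, the convergence holds in total variation.

The first lemma turns uniform approximation into exact realization.

**Lemma 9.** *Let $\mathcal B$ be the closed ball of radius $\rho$ about $y$ in a finite-dimensional normed affine space. Let $\Phi$ be a continuous map from $\mathcal B$ to that space with $\|\Phi(w)-w\|\le\rho$ for all $w$. Then $\Phi(w)=y$ for some $w\in\mathcal B$.*

*Proof.* The map $w\mapsto y+(w-\Phi(w))$ sends $\mathcal B$ to itself, so it has a fixed point. □

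Let $\Omega$ be the set of complex $n\times n$ matrices with no zero principal minor. It is open and invariant under complex conjugation. The second lemma lets us prescribe a system at finitely many frequencies while keeping it stable under all alterations.

**Lemma 10.** *Let $M$ be a P-matrix, $N_1,\dots,N_K\in\Omega$, and $z_k=e^{i\omega_k}$ for distinct $\omega_k\in(0,\pi)$. There is a real matrix polynomial $N$ with $N(0)=I$, $N(1)=M$ and $N(\mathbb D)\subset\Omega$, such that each $N(z_k)$ is as close to $N_k$ as desired.*

*Proof.* We first show that for every open $O\supset[0,1]$ in $\mathbb C$ there is a real polynomial $\psi$ with

$$\psi(0)=0,\qquad\psi(1)=1,\qquad\psi(\mathbb D)\subset O.\tag{5}$$

For $0<\beta<1$ and $z\in\mathbb D$, the real part of $\log(1-\beta z)$ lies in $[\log(1-\beta),\log2]$ and its imaginary part in $(-\pi/2,\pi/2)$. So for $\beta$ close to $1$, the function $\log(1-\beta z)/\log(1-\beta)$ maps $\mathbb D$ into $O$. Its Taylor series converges uniformly on $\mathbb D$. A long truncation, divided by its value at $1$, gives $\psi$.

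Put $N_0=M$. We next find matrix polynomials $F_0,\dots,F_K$, with $F_0$ real, such that

$$F_k(0)=0,\qquad I+F_k(1)=N_k,\qquad I+F_k(\mathbb D)\subset\Omega .$$

For $t\in[0,1]$, the principal minor of $I+t(M-I)$ on $R$ is $\sum_{J\subseteq R}(1-t)^{|R\setminus J|}t^{|J|}\det M_{JJ}>0$. Hence $F_0=\psi\cdot(M-I)$ works for a suitable $\psi$ from (5).

For $k\ge1$, the set of $t\in\mathbb C$ with $I+t(N_k-I)\notin\Omega$ is finite and contains neither $0$ nor $1$. The arcs $\gamma_c(t)=t+ict(1-t)$, $t\in[0,1]$, meet only at their endpoints for different real $c$, so one of them avoids this set. Take $F_k=(\gamma_c\circ\psi)\cdot(N_k-I)$ with a suitable $\psi$.

Finally, let $h_r(z)=(z(1+z)/2)^r$. It maps $\mathbb D$ to $\mathbb D$ and fixes $0$ and $1$. As $r\to\infty$, it tends to $0$ uniformly on $\mathbb D$ outside any neighborhood of $1$. Writing $\overline F_k$ for $F_k$ with conjugated coefficients, set

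$$\tilde N(z)=I+F_0(h_r(z))+\sum_{k=1}^K\Big[F_k(h_r(\bar z_kz))+\overline F_k(h_r(z_kz))\Big].$$

This polynomial is real and $\tilde N(0)=I$. Choose disjoint neighborhoods of the points $1,z_k,\bar z_k$. Each of the $2K+1$ terms after $I$ tends to $0$ uniformly outside its own neighborhood. Therefore $\tilde N(1)\to M$ and $\tilde N(z_k)\to N_k$. Moreover, $\tilde N(\mathbb D)$ lies within distance $o(1)$ of the union of the sets $I+F_k(\mathbb D)$ and their conjugates, which is a fixed compact subset of $\Omega$. For large $r$, the polynomial $N(z)=\tilde N(z)+z(M-\tilde N(1))$ has all the required properties. □

Let $\mathbb S$ be the vector space of families $(\Sigma_R)_{R\ne\emptyset}$ of real symmetric matrices, where $\Sigma_R$ is indexed by $R$. For $N\in\Omega$ and $j\in[n]$, define $G(N,j)\in\mathbb S$ by

$$G(N,j)_R=\begin{cases}\operatorname{Re}(\mathbf g\mathbf g^*)\text{ with }\mathbf g=(N_{RR})^{-1}\mathbf e_j,&j\in R,\\0,&j\notin R.\end{cases}$$

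This is the contribution of the $j$-th noise, at one frequency, to all the covariances.

**Lemma 11.** *Every positive definite family lies in the interior of the convex cone $\mathcal C$ generated by the $G(N,j)$.*

*Proof.* Take $\mathbf u\in\mathbb R^n$ such that the $2^n$ numbers $\|\mathbf u_J\|^2$, $J\subseteq[n]$, are distinct. Such vectors are dense and have no zero entry. For real $\lambda$ different from all these numbers, $N^\lambda=I-\mathbf u\mathbf u^T/\lambda$ lies in $\Omega$, and

$$(N^\lambda_{JJ})^{-1}=I+\frac{\mathbf u_J\mathbf u_J^T}{\lambda-\|\mathbf u_J\|^2}.$$

Fix $R$ and $j\in R$, and let $\lambda\to\|\mathbf u_R\|^2$. Only the inverse with $J=R$ is unbounded. Hence $u_j^{-2}(\lambda-\|\mathbf u_R\|^2)^2\,G(N^\lambda,j)$ converges to the family that equals $\mathbf u_R\mathbf u_R^T$ at $R$ and zero elsewhere. So the closure of $\mathcal C$ contains every positive semidefinite family. In finite dimension, a convex set and its closure have the same interior. □

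## B Proofs

### B.1 Proof of Theorem 4

Let $J(s)=\{j\mid V_j(s)\ne V_j(s-1)\}$ be the set of variables that have just moved. Under an alteration with free set $R$, we have $J(s)\subseteq R$ for $s\ge2$.

**Gaussian models.** Choose $\sigma^2>0$ smaller than every eigenvalue of every $\Sigma_R$, and let $\Gamma_R=(I-\sigma^2\Sigma_R^{-1})^{1/2}$. With $J=J(s)$, $\mathbf m=f_J(\mathbf x,\mathbf V_{[n]\setminus J}(s))$ and independent standard normal noise, define

$$\mathbf V_J(s+1):=\mathbf m+\Gamma_J(\mathbf V_J(s)-\mathbf m)+\sigma\mathbf U_J(s+1),\qquad V_j(s+1):=\sigma U_j(s+1)\ \ (j\notin J).$$

Every free variable moves almost surely, so $J(s)=R$ for all $s\ge2$. From then on, $\mathbf V_R$ is a first-order autoregression centered at $f_R(\mathbf x,\mathbf a)$. Since $\|\Gamma_R\|<1$ and $\Gamma_R\Sigma_R\Gamma_R+\sigma^2I=\Sigma_R$, it converges in total variation to $p_R(\cdot\mid\mathbf x,\mathbf a)$.

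**Finite models.** We treat each $\mathbf x$ separately and omit it. Identify the domain of $V_j$ with the cyclic group $\mathbb Z_{q_j}$. Let $\epsilon\in(0,1)$ and let $w$ be any finite clique model on these domains. For a full state $\mathbf v$, write $w_J(\mathbf v)=w_J(\mathbf v_J\mid\mathbf v_{[n]\setminus J})$.

A variable *jumps* if it takes a uniformly random value different from its current one. Given $\mathbf v=\mathbf V(s)$ and $J=J(s)$, the variables act independently as follows.

- *Resting*, $J=\emptyset$: each variable jumps with probability $\epsilon^{n+1}$ and otherwise stays.
- *Active*, $J\ne\emptyset$: the variable $\min J$ stays with probability $\epsilon^{n+1-|J|}w_J(\mathbf v)$ and otherwise jumps. Every other variable takes a uniformly random value.

Fix $R$ and $\mathbf a$, and consider states with $\mathbf v_A=\mathbf a$ and $J\subseteq R$. The pair $(\mathbf v,J)$ is a finite Markov chain whose two-step transition probabilities are all positive. It converges to a unique stationary distribution $\pi$, which is continuous in $w$. We claim that

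$$\sum_J\pi(\mathbf v,J)=w_R(\mathbf v)+O(\epsilon),\tag{6}$$

where here and below the implied constants depend only on $q_1,\dots,q_n$.

Let $\pi_0$ and $\pi_1$ be the total masses of the resting and active states. A rest ends with probability $\theta=1-(1-\epsilon^{n+1})^{|R|}\le n\epsilon^{n+1}$. With $c_J=\prod_{j\in R\setminus\{\min J\}}q_j^{-1}$, the balance equation at $(\mathbf v,\emptyset)$ reads

$$\theta\,\pi(\mathbf v,\emptyset)=\sum_{\emptyset\ne J\subseteq R}\epsilon^{n+1-|J|}c_J\,w_J(\mathbf v)\,\pi(\mathbf v,J).\tag{7}$$

Summing over $\mathbf v$ gives $\theta\pi_0\le\epsilon\pi_1$.

Let $\nu$ be $\pi$ conditioned on the active states. Let $K_0$ be the kernel on active states in which $\min J$ always jumps and the other free variables take uniform values. It depends on neither $\epsilon$ nor $w$. The true transition probabilities from an active state differ from those of $K_0$ by at most $2\epsilon$ in $\ell_1$, and the inflow from resting states has mass $\theta\pi_0\le\epsilon\pi_1$. Hence

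$$\|\nu K_0-\nu\|_1\le3\epsilon.\tag{8}$$

We show that $K_0$ can reach every state $(\mathbf v,R)$ from every active state. Adding the all-ones vector $\mathbf 1$ to the free coordinates is always possible and leads to a state with $J=R$. The total increments achievable between states with $J=R$ are closed under addition, so they form a subgroup of the finite group $\prod_{j\in R}\mathbb Z_{q_j}$. This subgroup contains $\mathbf 1$. Using two steps, it also contains $\mathbf d+\mathbf 1$ for every $\mathbf d$ with $d_{\min R}\ne0$. So it contains all such $\mathbf d$, and these generate the whole group.

Thus $K_0$ has a unique stationary distribution $\nu_0$, which is positive on the states $(\mathbf v,R)$. Since $K_0$ commutes with translations of $\mathbf v_R$, we have $\nu_0(\mathbf v,R)=\gamma$ for a constant $\gamma>0$. The linear map $\mu\mapsto\mu K_0-\mu$ is injective on vectors of total mass zero, so (8) gives $\nu=\nu_0+O(\epsilon)$. Substituting into (7),

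$$\theta\,\pi(\mathbf v,\emptyset)=\pi_1\,\epsilon^{n+1-|R|}\big(\gamma c_Rw_R(\mathbf v)+O(\epsilon)\big).$$

Summing over $\mathbf v$ gives $\theta\pi_0=\pi_1\epsilon^{n+1-|R|}(\gamma c_R+O(\epsilon))$. For small $\epsilon$, it follows that $\pi_1=O(\epsilon^{|R|})$ and $\pi(\mathbf v,\emptyset)/\pi_0=w_R(\mathbf v)+O(\epsilon)$. This proves (6).

Let $\Phi_\epsilon(w)$ be the clique model realized by the process, and let $\rho$ be half the smallest probability in $\mathcal M$. Work in the affine space of families whose distributions each sum to one, with the maximum norm. The ball of radius $\rho$ about $\mathcal M$ consists of strictly positive models. On this ball $\Phi_\epsilon$ is continuous, and by (6) it satisfies $\|\Phi_\epsilon(w)-w\|\le\rho$ for small $\epsilon$. Lemma 9 gives $w$ with $\Phi_\epsilon(w)=\mathcal M$. □

### B.2 Proof of Theorem 5

Assume that a one-lag realization exists. Let $K_q(u,\cdot)$ be the distribution of the next value of P from the state $(u,q)$. It is the same whether or not Q is altered. A total-variation limit of a Markov chain is invariant. So $\pi$ is invariant for the unaltered process, and $p(\cdot\mid q)$ is invariant for $K_q$.

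Draw $(\mathrm P,\mathrm Q)\sim\pi$ and let $\mathrm P'$ be the next value of P. Then $\mathbb E[\mathrm P'-\mathrm P]=0$. Writing $r_q$ for the density ratio in (2), we have

$$\mathbb E\big[e^{\lambda(q)(\mathrm P'-\mathrm P)}\mid\mathrm Q=q\big]=\iint\frac{r_q(u')}{r_q(u)}K_q(u,du')\,\pi(du\mid q)=\iint r_q(u')K_q(u,du')\,p(du\mid q)=1.$$

Now $e^t\ge1+t$, with equality only at $t=0$, and $\lambda(q)>0$. Therefore $\mathbb E[\mathrm P'-\mathrm P\mid\mathrm Q=q]\le0$, with equality only if $\mathrm P'=\mathrm P$ almost surely given $\mathrm Q=q$. The overall mean is zero, so $\mathrm P'=\mathrm P$ almost surely.

In particular, $K_q(u,\{u\})=1$ for some $(u,q)$. Started there, the process under $Rh(\mathrm Q=q)$ never moves. This contradicts its convergence to the nondegenerate distribution $p(\cdot\mid q)$. □

### B.3 Proof of Theorem 6

Clearly (a) implies (b).

**(b) implies (c).** Let $H$ be the set of hidden variables, and let $\Pi(z)=I-\sum_lB_lz^l$, indexed by $[n]\cup H$. Take any $R\subseteq[n]$, possibly empty, and put $F=R\cup H$. We claim that

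$$\det\Pi_{FF}(z)\neq0\quad\text{for all }z\in\mathbb D.\tag{9}$$

Otherwise $\Pi_{FF}(z_0)\mathbf u=0$ for some $\mathbf u\ne0$ and $0<|z_0|\le1$. The real or imaginary part of $z_0^{-s}\mathbf u$ is then a solution of the homogeneous recursion that does not tend to zero. It is the difference between the means of two runs with different initial histories. But both runs are Gaussian and have the same limit, so their means have the same limit. This proves (9).

Since $\Pi(0)=I$, continuity on $[0,1]$ gives $\det\Pi_{FF}(1)>0$. Let $M$ be the Schur complement of $\Pi_{HH}(1)$ in $\Pi(1)$. Then $\det M_{RR}=\det\Pi_{FF}(1)/\det\Pi_{HH}(1)>0$, so $M$ is a P-matrix.

Let $\mathbf m$ be the limiting mean of $\mathbf V$ under the alteration, so that $\mathbf m_A=\mathbf a$. Subtracting the unaltered mean equations from the altered ones and eliminating the hidden variables gives

$$\big(M(\mathbf m-\boldsymbol\mu)\big)_R=0.\tag{10}$$

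Equivalently, $\mathbf m-\boldsymbol\mu$ lies in the span of the columns of $M^{-1}$ indexed by $A$. By Jacobi's identity for complementary minors, $M^{-1}$ is a P-matrix. Taking $A=\{i\}$ shows that $E$ is $M^{-1}$ with each column divided by its positive diagonal entry. So $E$ is a P-matrix, and in general $\mathbf m-\boldsymbol\mu$ lies in the span of the columns of $E$ indexed by $A$. Together with $\mathbf m_A=\mathbf a$, this is Eq. (3).

**(c) implies (a).** Let $M=E^{-1}$. It is a P-matrix, and Eq. (3) is equivalent to (10). Write $\Sigma=(\Sigma_R)_R$ and fix a norm on $\mathbb S$.

By Lemma 11, $\mathcal C$ contains a simplex that contains a ball $\mathcal B$ of some radius $\rho>0$ about $\Sigma$. Express its vertices over a common finite list of generators:

$$\Sigma^{(\ell)}=\sum_{k=1}^Kc_{\ell k}\,G(N_k,j_k),\qquad c_{\ell k}\ge0.$$

Choose distinct $\omega_1,\dots,\omega_K\in(0,\pi)$ and take $N$ from Lemma 10. For a tuple $\varphi=(\varphi_1,\dots,\varphi_n)$ of positive, even, continuous $2\pi$-periodic functions, define

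$$\mathcal G(\varphi)=\sum_{j=1}^n\frac1{2\pi}\int_{-\pi}^\pi G(N(e^{i\omega}),j)\,\varphi_j(\omega)\,d\omega .$$

The function $\omega\mapsto G(N(e^{i\omega}),j)$ is continuous, and it is even because $N$ is real.

Let $\varphi_j^{(\ell)}$ be a positive constant plus, for each $k$ with $j_k=j$, a symmetric pair of bumps at $\pm\omega_k$ with total integral $2\pi c_{\ell k}$. First take the $N(e^{i\omega_k})$ close enough to the $N_k$. Then take the bumps narrow enough and the constants small enough. This ensures $\|\mathcal G(\varphi^{(\ell)})-\Sigma^{(\ell)}\|\le\rho/2$ for all $\ell$. For $w\in\mathcal B$ with barycentric coordinates $t_\ell$, put $\varphi^w=\sum_\ell t_\ell\varphi^{(\ell)}$. By linearity, $\|\mathcal G(\varphi^w)-w\|\le\rho/2$.

The functions $1/\varphi_j^w$, $w\in\mathcal B$, are equicontinuous, uniformly bounded and uniformly bounded away from zero. Let $\tau_j^w$ be their Fejér means of one common large order. Then $\Phi(w)=\mathcal G(1/\tau_1^w,\dots,1/\tau_n^w)$ is continuous in $w$ and within $\rho/2$ of $\mathcal G(\varphi^w)$. By Lemma 9, $\Phi(w)=\Sigma$ for some $w$. Factor the corresponding polynomials as $\tau_j^w(\omega)=|\alpha_j(e^{i\omega})|^2/\sigma_j^2$ by the Fejér–Riesz theorem.

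Define the process (1) by

$$\Pi(z)=\operatorname{diag}(\alpha_j(z))\,N(z),\qquad\Lambda=\operatorname{diag}(\sigma_j^2),\qquad\mathbf b(\mathbf x)=\Pi(1)\boldsymbol\mu .$$

It is unconfounded, and $\Pi(0)=I$. For every $R$, the determinant $\det\Pi_{RR}=\det N_{RR}\prod_{j\in R}\alpha_j$ has no zero in $\mathbb D$. So every altered process converges to a Gaussian.

The matrix $\Pi(1)$ is $M$ with its rows multiplied by nonzero numbers. The limiting mean therefore satisfies (10), and hence (3). By (4), the limiting covariance is

$$\frac1{2\pi}\int_{-\pi}^{\pi}N_{RR}(e^{i\omega})^{-1}\operatorname{diag}\big(1/\tau^w_j(\omega)\big)_{j\in R}\big(N_{RR}(e^{i\omega})^{-1}\big)^*d\omega=\Phi(w)_R=\Sigma_R .\qquad\square$$

### B.4 Proof of Proposition 7

A linear process with $L$ lags that realizes a clique model satisfies (9). This is an open condition on $(B_1,\dots,B_L)$. On this open set, (4) is a smooth function of the $B_l$ and the symmetric matrix $\Lambda$. For $L<2^{n-3}$, these have at most $n^2(L+1)\le n^22^{n-3}$ free entries. On the other hand,

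$$\dim\mathbb S=\sum_R\frac{|R|(|R|+1)}2=n(n+3)2^{n-3}.$$

The image of a smooth map from a space of lower dimension has measure zero. □

### B.5 Proof of Theorem 8

**Construction.** Let $r=\sqrt{(4m+2)/\eta}$, $\mathcal S=[-r,r]$ and $\kappa=\max\{r,m\}/\eta$. The clique consists of $W_0,\dots,W_m$, $C_0,\dots,C_m$ and the actionable variables $Z_1,\dots,Z_m$. We identify sets of actionable variables with subsets of $[m]$. Each variable has its own stream of independent standard normal noise. The *main line* is

$$W_0:=\kappa U_{W_0},\qquad Z_j:=D^4W_{j-1}+U_{Z_j},$$

$$W_j:=\begin{cases}D^{10}W_{j-1}-(D^6-D^4)Z_j+U_{W_j},&j\in A^*,\\D^{8}W_{j-1}+(D^6-D^4)Z_j+U_{W_j},&j\notin A^*.\end{cases}\tag{11}$$

The *reference line* is

$$C_0:=DW_0+U_{C_0},\qquad C_j:=D^{10}C_{j-1}+U_{C_j}\ \ (0<j<m),\qquad C_m:=D^9C_{m-1}+U_{C_m}.$$

The process has no feedback, so under every alteration it reaches its equilibrium after finitely many steps. Each free variable has fresh noise, so the equilibrium covariances are positive definite. Take the linear clique model that the process realizes, and let the outcome be $Y:=W_m-C_m+\varepsilon$ with independent $\varepsilon\sim\mathcal N(0,1)$. This proves part 1.

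**Equilibrium.** Let $A\subseteq[m]$ be altered. The operator $D^6-D^4$ annihilates constants. Checking the four cases of membership of $j$ in $A$ and $A^*$, Eq. (11) becomes

$$W_j=D^{d_j}W_{j-1}\pm\mathbb I(j\notin A)\,(D^6-D^4)U_{Z_j}+U_{W_j},\tag{12}$$

where $d_j=10$ if $A$ and $A^*$ agree on $j$, and $d_j=8$ otherwise. So each free variable is a centered linear combination of noise terms. We determine when two of them share a term at the same time.

Order the free variables of the main line as $W_0,Z_1,W_1,\dots,Z_m,W_m$. By (12), a noise stream enters each of them at no more than two lags, which differ by at most $2$. From one variable to the next, its smallest lag grows by at least $4$. So no two variables of the main line share a term. On the reference line, each stream enters at single, strictly increasing lags, so the same holds there.

The two lines have only the stream $U_{W_0}$ in common. It has even lags on the main line, odd lags in $C_0,\dots,C_{m-1}$, and lag $10m$ in $C_m$. On the main line, lag $10m$ can occur only in $W_m$. It occurs exactly when all $d_j=10$, that is, when $A=A^*$.

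Consequently, if $A\ne A^*$, the free variables are independent centered Gaussians with

$$\operatorname{Var}W_j=\kappa^2+j+2\,|[j]\setminus A|,\qquad\operatorname{Var}Z_j=\operatorname{Var}W_{j-1}+1,\qquad\operatorname{Var}C_j=\kappa^2+j+1.\tag{13}$$

In this case $\operatorname{Var}Y\ge2\kappa^2$, so $\mathbb P(Y\in\mathcal S)\le r/(\sqrt\pi\kappa)\le\eta$. If $A=A^*$, the shared term cancels in $Y$ and $\operatorname{Var}Y\le4m+2$. Chebyshev's inequality then gives $\mathbb P(Y\in\mathcal S)\ge1-\eta$. This proves part 2.

**Lower bound.** Draw $A^*$ uniformly among the $k$-subsets. Consider a null environment that answers every set $A$ with the independent variables (13) and the resulting $Y$. It does not depend on $A^*$. Since $A^*\neq\emptyset$, its observational records have the true distribution.

Couple the learner's true run with its null run so that they agree until it first chooses $A^*$. The $T$ sets chosen in the null run are independent of $A^*$. So the learner chooses $A^*$ within $T$ rounds with probability at most $T/\binom mk$. By part 2, its expected fraction of successes is at most $\eta+T/\binom mk$ on average over $A^*$, and hence for some $A^*$. This proves part 3.

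**Identification from a trajectory.** From eleven consecutive unaltered states, compute the residual of $W_j$ at the last time under each of the two equations in (11). Select the equation with the smaller absolute residual. The correct residual is $U=U_{W_j}(s)$. The other is $U\pm\zeta$, where

$$\zeta=(D^{10}-D^8)W_{j-1}+2(D^6-D^4)U_{Z_j}.$$

The variable $\zeta$ is Gaussian and independent of $U$. Its variance is at least $2\kappa^2$, since it contains $\kappa U_{W_0}$ at two distinct lags. An error requires $|\zeta|\le2|U|$, which has probability at most $4\,\mathbb E|U|/(2\sqrt\pi\kappa)<1/\kappa$. By a union bound, all $m$ selections are correct with probability at least $1-m/\kappa\ge1-\eta$. This proves part 4. □
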